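\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\defn}{\coloneqq}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sharp Conditions for Language Flows to Converge to Token Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

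\begin{abstract}
A flow-based language model needs no trained decoder if its trajectories end at token embeddings. Li, Jiao, Cai and Li (2026) proposed a data predictor that multiplies learned base weights by a Gaussian kernel. They stated that it has this property whenever the log-weights are Lipschitz in time along the trajectory and the step sizes are of order $(1-t)^3$. We show that this statement can fail when the weights depend on the state, and we replace it with a sharp criterion. For any $b\in[0,1)$, almost every trajectory reaches a token at rate $O(1-t)$ if the divergence of the predictor is at least $-b$ and the log-odds against the nearest token are $o((1-t)^{b-1})$. For no $b$ can the $o(\cdot)$ be replaced by a small constant. The criterion allows unbounded and rapidly oscillating logits, assumes nothing about accuracy, and applies to all time grids of vanishing mesh. For Lipschitz networks we also prove a non-asymptotic bound with the optimal Gaussian exponent. It reduces the number of steps needed to get within $\veps$ of the vocabulary from order $\veps^{-2}$ to order $\log(1/\veps)$. Finally, we obtain convergence under self-conditioning, with an optimal threshold for the two-pass sampler.
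\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models \citep{ho2020} and flow matching \citep{lipman2023} generate data by moving Gaussian noise along learned dynamics. To apply them to text, one represents each token by a vector and runs the dynamics in the embedding space \citep{gulrajani2023,chen2026}. The output then has to be turned back into tokens. This is immediate if the trajectory ends at a token embedding, but an inaccurate model may stop somewhere between embeddings.

ConvergeFlow \citep{li2026} addresses the difficulty through the architecture. Its data predictor averages the token embeddings, with weights proportional to a learned base weight times the Gaussian likelihood. Theorem~1 of that paper asserts that the Euler sampler then converges in probability to a token embedding, however inaccurate the predictor is. The authors leave weaker assumptions and non-asymptotic guarantees as open problems.

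That theorem has three limitations. First, it requires the log-weights to be Lipschitz in time along every trajectory, which is hard to verify for a network. Second, its step-size condition excludes uniform grids, and it gives no rate. Third, its proof treats the base weights as if they did not depend on the state. As we show below, the statement is false when they do. Since the base weights are the only channel through which one position learns about the others, state dependence is essential for language modeling. This leads to the following question.
\begin{quote}
\emph{How strongly may learned, state-dependent weights oppose the Gaussian kernel before the flow ceases to reach the vocabulary, and how quickly does it get there?}
\end{quote}

\subsection{Contributions}

Our answer has three parts.
\begin{itemize}
\item \emph{A sharp convergence criterion.} Theorem~\ref{thm:main} proves almost sure convergence at rate $O(1-t)$ under a trade-off between the size of the logits and the divergence of the predictor. It covers every network whose logits are continuously differentiable up to $t=1$, whatever its parameters. It also allows the logits to grow like $o((1-t)^{-1})$ and their gradients like a constant times $(1-t)^{-2}$. Every point of the trade-off is sharp (Proposition~\ref{prop:sharp}). The divergence condition cannot be omitted: under the hypotheses of \citet{li2026} alone, \emph{every} trajectory can converge to the midpoint of two tokens (Proposition~\ref{prop:counter}).

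\item \emph{Non-asymptotic guarantees.} For Lipschitz networks, Theorem~\ref{thm:finite} gives an explicit tail bound for the number of undecided positions, with the optimal exponent. The root-mean-square distance to the vocabulary after $N$ steps is then $O(1/N)$ on the uniform grid and exponentially small on a two-phase grid. On the grids of \citet{li2026} it can be of order $N^{-1/2}$ or larger.

\item \emph{Self-conditioning.} Proposition~\ref{prop:sc} extends convergence to samplers that feed predictions back into the network, including the usual one that reuses the previous step. Feedback changes the gradients at exactly the critical order $(1-t)^{-2}$, and strong feedback can destroy convergence even with linear logits.
\end{itemize}

\subsection{Related work}

\paragraph{Endpoints of exact flows.}
The flow driven by the exact denoiser of a finitely supported law was studied by \citet{gao2024}, \citet{wan2025} and \citet{baptista2025}. \citet{wan2025} show that shrunken Voronoi cells are absorbing at late times, and they also treat asymptotically accurate denoisers. Our Lemma~\ref{lem:commit} is a version of their absorption principle. Building on work of Liu and Zuazua, \citet[Corollary~3.2]{biccari2026} show that every exact trajectory converges to a critical point of the squared distance to the data, and almost every one to a data point at rate $O(1-t)$. \citet{jiang2026} prove endpoint convergence for language flows with ideal posteriors. For an exact flow the marginal laws are known, which rules out limits between data points. For learned weights they are not known, and a different argument is needed.

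\paragraph{Failure between modes.}
\citet{ashiq2026} show that deterministic samplers can linger near midpoints of Gaussian mixtures, even with exact scores. In our counterexamples the learned weights make a set of positive probability converge to the midpoint. In optimization, avoidance of saddle points is usually proved with center-stable manifold theorems; see \citet{musat2026} for a non-autonomous version. We use a volume estimate, which needs only a lower bound on the trace of the Jacobian.

\paragraph{Theory for deterministic samplers.}
Tracking density ratios through Jacobian determinants is the method of \citet{li2023,li2024}, who assume that the score and its Jacobian are accurate. The proof of Theorem~\ref{thm:finite} follows this method and borrows the Jensen step of \citet[Appendix~A.1]{li2026}. It adds control of the full state-dependent Jacobian and applies the estimate only until the tokens are decided. Self-conditioning is due to \citet{chen2022}, and its interpretation as a contractive fixed-point iteration appears in \citet{yoo2026}.

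\section{Background}

\subsection{Flow matching with an embedding-weighted predictor}

Let $e_1,\dots,e_V\in\bR^d$ be distinct embeddings, with $V\ge2$, and put
\[
B\defn\max_j\|e_j\|,\qquad \Delta\defn\min_{j\ne l}\|e_j-e_l\|,\qquad \kappa\defn\log(8BV/\Delta)\ge\log(4V).
\]
A state $x\in\bR^{L\times d}$ has one row $x^{(i)}$ for each position $i\in[L]$. A network produces logits $g^{(i)}(x,t)\in\bR^V$ and base weights $f^{(i)}(j\mid x,t)\propto\exp g_j^{(i)}(x,t)$. Throughout, $g$ and $\nabla_xg$ are continuous on $\bR^{L\times d}\times[0,1)$; both may blow up as $t\to1$. With the linear schedule, which is also the one used in the proof of \citet{li2026}, the data predictor is
\begin{align}\label{eq:predictor}
\mu^{(i)}(x,t)=\sum_{j=1}^Vw_j^{(i)}(x,t)\,e_j,\qquad
w_j^{(i)}(x,t)\propto f^{(i)}(j\mid x,t)\exp\Bigl(-\frac{\|x^{(i)}-te_j\|^2}{2(1-t)^2}\Bigr),
\end{align}
where the weights sum to one. The \emph{flow} and the \emph{Euler iterates} on a grid $0=t_0<\dots<t_N<1$ are
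\begin{align}\label{eq:dynamics}
\frac{\diff x_t}{\diff t}=\frac{\mu(x_t,t)-x_t}{1-t},\qquad
\wh x_{k+1}=\wh x_k+\frac{t_{k+1}-t_k}{1-t_k}\,(\mu_k-\wh x_k),\quad \mu_k\defn\mu(\wh x_k,t_k).
\end{align}
Both start from the same standard Gaussian matrix $z$. We call a grid \emph{regular} if $1-t_{k+1}\ge(1-t_k)/2$ for all $k$. The uniform grid $t_k=k/(N+1)$ is regular.

We often use the variables $\lambda\defn t/(1-t)$ and $y\defn x/(1-t)$, in which \eqref{eq:dynamics} reads
\begin{align}\label{eq:y}
\frac{\diff y}{\diff\lambda}=\mu,\qquad y_{k+1}=y_k+h_k\mu_k,\quad h_k\defn\lambda_{k+1}-\lambda_k .
\end{align}
Other schedules $(\alpha_t,\sigma_t)$ give the same equations with $\lambda=\alpha_t/\sigma_t$ and $y=x/\sigma_t$. By \eqref{eq:y}, row $i$ of the state at time $t$ is $(1-t)z^{(i)}$ plus $t$ times a point of $\conv\{e_j\}$. In particular, the flow exists on $[0,1)$ and all trajectories are bounded.

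\subsection{The existing guarantee}\label{sec:existing}

Theorem~1 of \citet{li2026} asserts convergence in probability to token embeddings as $N\to\infty$ and $t_N\to1$ under two conditions. For some constant $\widetilde L$ and a sufficiently small $\delta$,
\begin{align}
\bigl|\log f^{(i)}(j\mid x_t,t)-\log f^{(i)}(j\mid x_\tau,\tau)\bigr|&\le\widetilde L\,|t-\tau|\quad\text{along the trajectory, for all }i,j,\label{eq:old-lip}\\
t_{k+1}-t_k&\le\delta\,(1-t_{k+1})^3\label{eq:old-grid}
\end{align}
for all $k<N$. The proof also uses $N\delta^2=O(1)$. It freezes the base weights encountered along a trajectory and applies the change-of-variables formula to the dynamics with these frozen weights. The frozen values depend on $z$, however, so the resulting Jacobian omits $\nabla_xg$. The argument therefore applies to base weights that depend on time alone.

\section{Main results}

\subsection{Convergence theory}

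Two quantities govern convergence. The first measures how strongly the base weights oppose the nearest token:
\begin{align*}
M(x,t)\defn\max\Bigl\{\log\frac{f^{(i)}(l\mid x,t)}{f^{(i)}(j\mid x,t)}\;:\;i\in[L],\ l\in[V],\ j\text{ minimizes }\|x^{(i)}-te_j\|\Bigr\}\ge0.
\end{align*}
The second is the divergence $\dv\mu\defn\sum_i\tr\nabla_{x^{(i)}}\mu^{(i)}$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Convergence to token embeddings]\label{thm:main}
Let $b\in[0,1)$. Assume that for almost every $z$, not necessarily uniformly, the flow satisfies
\begin{align}
M(x_t,t)&=o\bigl((1-t)^{b-1}\bigr)\quad\text{as }t\to1,\label{eq:A1}\\
\dv\mu(x_t,t)&\ge-b\quad\text{for all $t$ sufficiently close to $1$}.\label{eq:A2}
\end{align}
Then almost surely there are tokens $j_1,\dots,j_L$ such that the following hold for every $i\in[L]$.
\begin{enumerate}
\item[(a)] As $t\to1$,
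\[
\|x_t^{(i)}-e_{j_i}\|=O(1-t),\qquad 1-w_{j_i}^{(i)}(x_t,t)\le\exp\Bigl(-\frac{(1-o(1))\Delta^2}{2(1-t)^2}\Bigr).
\]
\item[(b)] Take any sequence of grids with $t_N\to1$ and $\max_k(t_{k+1}-t_k)\to0$. If $\sup_{N,k}(1-t_k)M(\wh x_k,t_k)<\infty$, then $\wh x_N^{(i)}\to e_{j_i}$. On regular grids the error is $O(1-t_N)$.
\end{enumerate}
The implied constants may depend on $z$.
\end{theorem}

The proof rests on a geometric fact. In the variable $y$, a trajectory that never selects a token must stay within $o(\lambda^{-b})$ of a decision boundary. We show that it also stays within \emph{bounded} distance of one of finitely many points moving at constant velocity. Such trajectories therefore occupy a volume $o(\lambda^{-b})$, whereas \eqref{eq:A2} lets volume shrink only by a factor of order $\lambda^{-b}$.

\paragraph{Verifying the assumptions.}
Differentiating \eqref{eq:predictor} gives
\begin{align*}
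\dv\mu=\frac12\sum_{i}\sum_{j,l}w_j^{(i)}w_l^{(i)}\Bigl[\frac{t\,\|e_j-e_l\|^2}{(1-t)^2}+\bigl\langle\nabla_{x^{(i)}}(g_j^{(i)}-g_l^{(i)}),\,e_j-e_l\bigr\rangle\Bigr].
\end{align*}
Hence all assumptions of Theorem~\ref{thm:main}, including the one in (b), hold with $b=0$ if, uniformly on each bounded set of states and for $t$ near $1$,
\begin{align}\label{eq:sufficient}
|g_j^{(i)}(x,t)|=o\Bigl(\frac1{1-t}\Bigr)\qquad\text{and}\qquad\|\nabla_{x^{(i)}}g_j^{(i)}(x,t)\|\le\frac{\Delta\,t}{2(1-t)^2}.
\end{align}
No bound is needed on time derivatives or on derivatives with respect to other positions. In particular, \eqref{eq:sufficient} holds whenever $g$ is continuously differentiable on $\bR^{L\times d}\times[0,1]$.

\paragraph{Comparison with the existing guarantee.}
Condition \eqref{eq:old-lip} makes $M$ bounded along each trajectory, so it implies \eqref{eq:A1} for every $b<1$. For weights that depend on time alone we have $\dv\mu\ge0$. Theorem~\ref{thm:main} thus contains the case covered by the argument of \citet{li2026}, with a stronger conclusion and without \eqref{eq:old-grid}. For state-dependent weights satisfying \eqref{eq:old-lip}, it gives convergence as soon as the divergence stays above a constant greater than $-1$. The next result, proved in Appendix~\ref{app:counter}, shows that this requirement cannot be dropped.

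\begin{proposition}\label{prop:counter}
Let $L=d=1$ and $e_\pm=\pm1$. With $\Phi$ the standard normal distribution function, let
\[
f(\pm\mid x,t)\propto\Phi\Bigl(-\frac{t\pm x}{1-t}\Bigr).
\]
These weights are smooth and positive. For every $z$, they satisfy \eqref{eq:old-lip} with $\widetilde L=0$ along the flow, and with $\widetilde L=2$ along the Euler iterates on any grid with $t_{k+1}-t_k\le(1-t_{k+1})^4$. Nevertheless, for every $z$ we have $x_t\to0$ as $t\to1$, and $\wh x_N\to0$ on such grids as $t_N\to1$. Moreover, $\dv\mu(x_t,t)\to-1$.
\end{proposition}

The grids $t_k=(1-N^{-1/8})k/N$ are admissible here. They also satisfy \eqref{eq:old-grid} with $\delta=N^{-5/8}$, so that $N\delta^2\to0$. Hence Theorem~1 of \citet{li2026} is false as stated.

The entire trade-off in Theorem~\ref{thm:main} is optimal as well, even if the assumptions are imposed at every state. The proof is in Appendix~\ref{app:sharp}.

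\begin{proposition}\label{prop:sharp}
Let $L=d=1$ and $e_\pm=\pm1$. For every $b\in[0,1]$ and $\veps>0$ there are smooth logits such that
\[
M(x,t)\le\veps\,(1-t)^{b-1}\quad\text{and}\quad\dv\mu(x,t)\ge-b\qquad\text{for all }(x,t),
\]
and yet $x_t\to0$ with positive probability.
\end{proposition}

\subsection{Sampling}

\paragraph{A finite number of steps.}
Write $\|g\|_*\defn(\sum_i\|g^{(i)}\|_\infty^2)^{1/2}$. For the non-asymptotic results we assume that, for all arguments,
\begin{align}\label{eq:lip}
M(x,t)\le\overline M,\qquad \|g(x,t)-g(x',t')\|_*\le K\bigl(\|x-x'\|_\F+\sqrt L\,|t-t'|\bigr).
\end{align}
For $y\in\bR^d$, define the kernel score and the margin of token $j$ by
\[
a_j(y,\lambda)\defn\langle y,e_j\rangle-\frac\lambda2\|e_j\|^2,\qquad r_j(y,\lambda)\defn\min_{l\ne j}\,(a_j-a_l).
\]
We say that position $i$ is \emph{committed} at step $n\ge1$ if $r_j(y_n^{(i)},\lambda_n)\ge(\overline M+\kappa)/\lambda_n$ for some $j$. By Lemma~\ref{lem:commit} below, $j$ then remains the nearest token whatever steps follow. Let $U_n$ be the number of positions that are not committed at step $n$. The following bound is proved in Appendix~\ref{app:finite}.

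\begin{theorem}[Non-asymptotic guarantee]\label{thm:finite}
Assume \eqref{eq:lip}. Let $Q\defn B(1+B+K)$ and $\delta\le\min\{1,1/(2Q)\}$, and suppose that \eqref{eq:old-grid} holds for $k<n$. Then for all $m\in[L]$ and $\veps\in(0,1)$,
\begin{align}\label{eq:tail}
\bP\{U_n\ge m\}\le2\exp\Bigl(L\,\Gamma_n-(1-\veps)\frac{m\Delta^2\lambda_n^2}{8}\Bigr),
\end{align}
where
\[
\Gamma_n\defn\overline M+3\kappa+2K\Bigl(1+\sqrt d+\frac K\veps+3B\log(1+\lambda_n)\Bigr)+\frac{\delta Q^2}2(1+\lambda_n)^2.
\]
\end{theorem}

Taking $m$ proportional to $L$ shows that any fixed fraction (less than one) of the positions commits after a number of steps that does not depend on $L$ and is logarithmic in $V$, when the other parameters are fixed.

The constant $1/8$ cannot be increased. For $e_\pm=\pm1$ and uniform base weights the flow is exact, so $y$ has law $\frac12\mathcal N(\lambda,1)+\frac12\mathcal N(-\lambda,1)$. It is therefore uncommitted with probability $\exp(-(1+o(1))\Delta^2\lambda^2/8)$, and the iterates approach this flow as $\delta\to0$.

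Small steps are needed only until the positions commit. This gives the following error bounds, proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:steps}
Assume \eqref{eq:lip} and put $\delta_0\defn\min\{1,1/(2Q),\Delta^2/(64LQ^2)\}$. On any regular grid that satisfies \eqref{eq:old-grid} with $\delta=\delta_0$ for $k<n$, where $1\le n\le N$,
\begin{align}\label{eq:mse}
\mathsf{err}^2\defn\bE\Bigl[\max_i\min_j\|\wh x_N^{(i)}-e_j\|^2\Bigr]\le C\Bigl((1-t_N)^2+e^{-\Delta^2\lambda_n^2/32}\Bigr).
\end{align}
In particular:
\begin{enumerate}
\item[(a)] If \eqref{eq:old-grid} holds at every step with $\delta\le\delta_0$, then $\mathsf{err}\le C(1-t_N)$.
\item[(b)] On the uniform grid, $\mathsf{err}\le C/N$.
\item[(c)] If $N=2n$, $1-t_k=(1+k\delta_0)^{-1/2}$ for $k\le n$, and each later step halves $1-t_k$, then $\mathsf{err}\le Ce^{-N/C}$.
\end{enumerate}
The constant $C$ depends only on $L,d,V,B,\Delta,K$ and $\overline M$.
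\end{corollary}

By comparison, imposing \eqref{eq:old-grid} at every step forces $\int_0^{t_N}(1-t)^{-3}\diff t\le N\delta$, that is, $1-t_N\ge(1+2N\delta)^{-1/2}$. The error is in general at least of order $1-t_N$, because any component of $z^{(i)}$ orthogonal to all embeddings is simply multiplied by $1-t_N$. For fixed $\delta$, those grids thus need order $\veps^{-2}$ steps to reach error $\veps$, while the grid in (c) needs $O(\log(1/\veps))$.

\paragraph{Self-conditioning.}
Now let the logits $g(x,t,c)$ take an earlier prediction $c\in\bR^{L\times d}$ as an additional input, with $c=0$ denoting the empty input. Write $\mu(x,t,c)$ for the resulting predictor \eqref{eq:predictor}. Refinement of depth $D$ uses the prediction $c^D$, where $c^0\defn\mu(x,t,0)$ and $c^{D}\defn\mu(x,t,c^{D-1})$; the two-pass sampler has $D=1$. The reuse sampler instead takes $\mu_k\defn\mu(\wh x_k,t_k,\mu_{k-1})$ in \eqref{eq:dynamics}, with $\mu_{-1}=0$. The next result is proved in Appendix~\ref{app:sc}.

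\begin{proposition}\label{prop:sc}
Suppose that $g$ and its derivatives in $(x,c)$ are continuous, that $\sup_t\|g(0,t,0)\|_*<\infty$, and that
\[
\|g(x,t,c)-g(x',t,c')\|_*\le K\|x-x'\|_\F+K_c\|c-c'\|_\F .
\]
\begin{enumerate}
\item[(a)] If $K_c<\Delta/(2B^2)$, both conclusions of Theorem~\ref{thm:main} hold for the two-pass sampler.
\item[(b)] If $K_c<\Delta/(B(2B+\Delta))$, they hold for every depth $D$, and the conclusion of Theorem~\ref{thm:main}(b) holds for the reuse sampler.
\item[(c)] The constant in (a) is optimal. For $L=d=1$ and $e_\pm=\pm1$ it equals $1$, and if $g_\pm=\mp K_c\,c$ with $K_c>1$, then the two-pass flow converges to $0$ with positive probability.
\end{enumerate}
\end{proposition}

\section{Discussion}

Our results support the design of \citet{li2026}. Although its guarantee fails as originally stated, the Gaussian kernel does force convergence to the vocabulary for a large and easily recognized class of networks. Several questions remain. First, the bound \eqref{eq:tail} for all positions at once ($m=1$) is informative only when $\lambda_n^2$ is at least of order $L$, and weak interactions between positions may allow this to be improved. Second, guidance that extrapolates outside the convex hull of the embeddings is not covered, and we have not tested whether trained models meet the bounds on $K_c$. Finally, our results concern the validity of the output tokens. Their distribution depends on the accuracy of the network, about which we have assumed nothing.

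\appendix

\section{Proofs of theorems and propositions}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has four steps. The first two concern a single position along a single trajectory, so we drop the superscript $(i)$ and write $M$ for its value along the trajectory. Since $\frac12\|y-\lambda e_j\|^2=\frac12\|y\|^2-\lambda a_j$, for $\lambda>0$ the nearest tokens are those that maximize $a_j$. Dividing $w_l$ by the weight of a nearest token gives
\begin{align}\label{eq:weight}
w_l\le\exp\Bigl(M-\lambda\bigl(\max_ja_j-a_l\bigr)\Bigr),\qquad l\in[V].
\end{align}
Steps 1 and 2 use nothing else about the weights.

\paragraph{Step 1: Commitment to a token.}

\begin{lemma}\label{lem:commit}
Consider the flow or the Euler iterates; in the latter case, all times below are grid times. Suppose that $r_j\ge\rho$ at some time $\lambda_*>0$, and that $M+\kappa\le\rho\lambda$ for all $\lambda\ge\lambda_*$. Then for all $\lambda\ge\lambda_*$,
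\begin{align}\label{eq:commit}
r_j\ge\rho+\frac{\Delta^2}4(\lambda-\lambda_*),\qquad\|\mu-e_j\|\le\frac\Delta4\exp\Bigl(-\frac{\Delta^2}4(\lambda-\lambda_*)^2\Bigr).
\end{align}
On a regular grid we also have
\begin{align}\label{eq:commit-error}
\|\wh x_N-e_j\|\le(1-t_N)\bigl(\|z\|+3B(1+\lambda_*)+1\bigr).
\end{align}
\end{lemma}

\begin{proof}
Note that $\rho>0$ and $2BV=\frac\Delta4e^\kappa$. At any time $\lambda\ge\lambda_*$ with $r_j\ge\rho$, \eqref{eq:weight} gives
\begin{align}\label{eq:close}
\|\mu-e_j\|\le2BVe^{M-\lambda r_j}\le\frac\Delta4e^{-\lambda(r_j-\rho)}\le\frac\Delta4.
\end{align}
By \eqref{eq:y}, for $l\ne j$ the derivative of $a_j-a_l$, or its increment divided by $h_k$, is then
\[
\tfrac12\|e_j-e_l\|^2+\langle\mu-e_j,e_j-e_l\rangle\ge\Delta^2/4.
\]
So the inequality $r_j\ge\rho$ persists, and the first bound in \eqref{eq:commit} follows. Inserting it into \eqref{eq:close} gives the second.

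On a regular grid, $\lambda_k\ge(s-1)/2$ for all $s\in[\lambda_k,\lambda_{k+1}]$. Since $y_N-\lambda_Ne_j=z+\sum_kh_k(\mu_k-e_j)$,
\begin{align*}
\|y_N-\lambda_Ne_j\|&\le\|z\|+2B\lambda_*+\frac\Delta4\int_{\lambda_*}^\infty\exp\Bigl(-\frac{\Delta^2}4\Bigl(\frac{s-1}2-\lambda_*\Bigr)_+^2\Bigr)\diff s\\
&=\|z\|+2B\lambda_*+\frac\Delta4(1+\lambda_*)+\frac{\sqrt\pi}2.
\end{align*}
Now use $\wh x_N-e_j=(1-t_N)(y_N-\lambda_Ne_j-e_j)$ and $\Delta\le2B$.
\end{proof}

\paragraph{Step 2: Localization of every trajectory.}
Let $F_j(u)\defn\frac12\|u-e_j\|^2$, $F\defn\min_jF_j$ and $S(u)\defn\{j:F_j(u)=F(u)\}$. Define
\[
\Omega\defn\bigl\{\omega\in\bR^d:\omega\in\conv\{e_j:j\in S(\omega)\}\bigr\}.
\]
This set is finite. Indeed, if two of its points have the same set $S$, their difference lies in the span of $\{e_j-e_l:j,l\in S\}$ and is also orthogonal to that span.

\begin{lemma}\label{lem:local}
If $M=o(\lambda)$ along a trajectory of the flow, then $\sup_{\lambda}\|y(\lambda)-\lambda\omega\|<\infty$ for some $\omega\in\Omega$.
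\end{lemma}

\begin{proof}
We first show that $u\defn y/\lambda$ converges. It is bounded for $\lambda\ge1$ and satisfies $\lambda u'=\mu-u$. Choose a limit point $\omega$ of $u$ with $F(\omega)=\liminf_{\lambda\to\infty}F(u(\lambda))$, and let $S\defn S(\omega)$. There are $\veps_0,\gamma_0>0$ such that $F_l(u)-F(u)\ge2\gamma_0$ whenever $l\notin S$ and $\|u-\omega\|\le\veps_0$. Since $\max_ja_j-a_l=\lambda(F_l(u)-F(u))$, it follows from \eqref{eq:weight} that
\begin{align}\label{eq:outside}
\sum_{l\notin S}w_l\le e^{-\gamma_0\lambda^2}\qquad\text{if $\lambda$ is large and }\|u-\omega\|\le\veps_0.
\end{align}
For $j\in S$, expanding $\|e_j-\omega\|^2$ around $u$ yields
\[
2\langle u-\omega,e_j-u\rangle=2\bigl(F(\omega)-F_j(u)\bigr)-\|u-\omega\|^2\le o(1)-\|u-\omega\|^2,
\]
because $F_j(u)\ge F(u)\ge F(\omega)-o(1)$. Averaging over $j$ and using \eqref{eq:outside}, we obtain
\[
\lambda\frac{\diff}{\diff\lambda}\|u-\omega\|^2\le-\|u-\omega\|^2+o(1)\qquad\text{whenever }\|u-\omega\|\le\veps_0.
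\]
Thus, for each $\veps\le\veps_0$, the path $u$ cannot leave the ball of radius $\veps$ around $\omega$ once $\lambda$ is large. It visits this ball at arbitrarily late times, so $u\to\omega$. In particular, \eqref{eq:outside} holds for all large $\lambda$. As $u=\lambda^{-1}(z+\int_0^\lambda\mu)$, we conclude that $\omega\in\conv\{e_j:j\in S\}$, that is, $\omega\in\Omega$.

It remains to improve $\zeta\defn y-\lambda\omega=o(\lambda)$ to $\zeta=O(1)$. Put $\bar e_j\defn e_j-\omega$, and let $\mathcal K$ be the closed convex cone generated by $\{\bar e_j\}_{j\in S}$. Then
\[
\zeta'=v+\eta,\qquad v\defn\sum_{j\in S}w_j\bar e_j\in\mathcal K,\qquad\|\eta\|=O(e^{-\gamma_0\lambda^2}).
\]
Write $\zeta=p+q$, where $p$ and $q$ are the projections of $\zeta$ onto $\mathcal K$ and its polar cone (Moreau's decomposition). Then $\langle p,q\rangle=0$ and $\langle q,v\rangle\le0$. As functions of $\zeta$, the quantities $\frac12\|p\|^2$ and $\frac12\|q\|^2$ are halved squared distances to convex sets, with gradients $p$ and $q$. Hence $(\frac12\|q\|^2)'\le\|q\|\|\eta\|$, and $q$ is bounded because $\|\eta\|$ is integrable.

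To bound $p$, let $H\defn\max_{j\in S}\langle\zeta,\bar e_j\rangle$. We have $H\ge0$ because $0\in\conv\{\bar e_j\}_{j\in S}$. By Carath\'eodory's theorem, $p$ is a nonnegative combination $\sum_j\theta_j\bar e_j$ of linearly independent generators. There are finitely many such families, so $\sum_j\theta_j\le\|p\|/\gamma$ for a constant $\gamma>0$. Therefore $\|p\|^2=\langle\zeta,p\rangle\le H\|p\|/\gamma$, which gives $H\ge\gamma\|p\|$.

For $j,l\in S$ we have $a_j-a_l=\langle\zeta,\bar e_j-\bar e_l\rangle$, since $\omega$ is equidistant from $e_j$ and $e_l$. With $D_j\defn H-\langle\zeta,\bar e_j\rangle\ge0$, inequality \eqref{eq:weight} gives $w_j\le\min\{1,e^{M-\lambda D_j}\}$, and so $w_jD_j\le(M+1)/\lambda$. For large $\lambda$ it follows that
\[
\langle p,v\rangle\ge\langle\zeta,v\rangle=H\sum_{j\in S}w_j-\sum_{j\in S}w_jD_j\ge\frac\gamma2\|p\|-\frac{V(M+1)}\lambda.
\]
The last term is $o(1)$. Consequently $\|p\|'\ge\gamma/4$ whenever $\lambda$ is large and $\|p\|\ge1$. If this situation ever occurred, $\|p\|$ would grow linearly from then on, contradicting $\|p\|\le\|\zeta\|=o(\lambda)$. So $p$ is bounded as well.
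\end{proof}

\paragraph{Step 3: The volume estimate.}
We return to all $L$ positions. The flow map $Y_\lambda:z\mapsto y(\lambda)$ is a $C^1$ diffeomorphism of $\bR^{L\times d}$, because $\mu$ is bounded and continuously differentiable in the state. Let $M_z(s)$ be the value of $M$ at time $\lambda=s$ on the trajectory from $z$, and define
\[
\rho_z(\lambda)\defn\sup_{s\ge\lambda}\frac{M_z(s)+\kappa}s.
\]
Since $0\le b<1$, condition \eqref{eq:A1} implies that $M_z(\lambda)=o(\lambda)$ and $\rho_z(\lambda)=o(\lambda^{-b})$.

Fix an integer $R\ge1$, a position $i$, and a matrix $\omega\in\Omega^L$ whose $i$th row is not a token embedding. Let $Z$ be the set of $z$ that satisfy \eqref{eq:A1} and
\[
\sup_\lambda\|Y_\lambda(z)-\lambda\omega\|_\F\le R,\qquad\dv\mu\ge-b\ \text{ along the trajectory for }\lambda\ge R.
\]
All sets considered here are Borel, since $M$ is upper semicontinuous. We claim that $Z$ is null.

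Fix $\veps>0$ and, for integers $n\ge R$, let $Z_n\defn\{z\in Z:\rho_z(n)\le\veps n^{-b}\}$. For $z\in Z_n$, no token has margin at least $\rho_z(n)$ at position $i$ and time $\lambda=n$. Otherwise Lemma~\ref{lem:commit} would make $\mu^{(i)}$, and hence $y^{(i)}/\lambda$, converge to that token. Thus $|a_j-a_l|\le\veps n^{-b}$ for some $j\ne l$. The set $Y_n(Z_n)$ therefore lies in a ball of radius $R$ and in a union of at most $V^2/2$ slabs of width at most $2\veps n^{-b}/\Delta$. Hence
\[
\vol Y_n(Z_n)\le V^2(2R)^{Ld-1}\Delta^{-1}\,\veps\,n^{-b}.
\]
On the other hand, the divergence of the vector field in \eqref{eq:y} with respect to $y$ equals $\dv\mu/(1+\lambda)$. Liouville's formula gives
\[
\vol Y_n(Z_n)\ge\exp\Bigl(-\int_R^n\frac{b\,\diff\lambda}{1+\lambda}\Bigr)\vol Y_R(Z_n)\ge(1+n)^{-b}\vol Y_R(Z_n).
\]
Every $z\in Z$ belongs to $Z_n$ for all large $n$. Fatou's lemma now yields $\vol Y_R(Z)\le V^2(2R)^{Ld-1}\Delta^{-1}\veps$. As $\veps$ is arbitrary, $Y_R(Z)$ is null, and so is $Z$.

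There are countably many choices of $(R,i,\omega)$. By Lemma~\ref{lem:local}, almost surely every position thus has a token $j_i$ with $y^{(i)}-\lambda e_{j_i}=O(1)$. This gives $x_t^{(i)}-e_{j_i}=O(1-t)$ and
\begin{align}\label{eq:margin}
r_{j_i}(y^{(i)},\lambda)\ge\lambda\Delta^2/2-O(1).
\end{align}
Together with \eqref{eq:weight}, this proves (a).

\paragraph{Step 4: Passing to the Euler iterates.}
Fix a point $z$ for which (a) holds and a position $i$, and write $j=j_i$. By the assumption in (b), there is a $\rho$ independent of $N$ such that $M(\wh x_k,t_k)+\kappa\le\rho\lambda_k$ whenever $\lambda_k\ge1$. By \eqref{eq:margin}, the flow has $r_j>\rho$ at some time $\Lambda\ge1$. Let $n$ be the first index with $\lambda_n\ge\Lambda$.

The velocity is continuous and locally Lipschitz in the state, so the iterates converge to the flow uniformly on compact subintervals of $[0,1)$. For large $N$ we therefore have $\lambda_n\le\Lambda+1$ and $r_j(y_n^{(i)},\lambda_n)\ge\rho$, and Lemma~\ref{lem:commit} applies. On regular grids, \eqref{eq:commit-error} completes the proof.

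On general grids, write
\[
\wh x_N^{(i)}-e_j=(1-t_N)\Bigl(z^{(i)}-e_j+\sum_{k<N}h_k(\mu_k^{(i)}-e_j)\Bigr)
\]
and fix $s>0$. The steps with $\lambda_k<\Lambda+1+s$ have bounded total length, so their contribution tends to zero. By \eqref{eq:commit} and $(1-t_N)\sum_kh_k\le1$, the remaining steps contribute at most $\frac\Delta4e^{-\Delta^2s^2/4}$. Letting $N\to\infty$ and then $s\to\infty$ proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

For $k<n$, condition \eqref{eq:old-grid} gives $h_k(1+\lambda_k)\le\delta\le1$. It follows that
\begin{align}\label{eq:sums}
\sum_{k<n}\frac{h_k}{1+\lambda_k}\le2\log(1+\lambda_n),\qquad\sum_{k<n}h_k^2(1+\lambda_k)^2\le\frac\delta2(1+\lambda_n)^2.
\end{align}
Let $T_k^{(i)}\defn\sum_jw_j^{(i)}\|e_j-\mu_k^{(i)}\|^2\le B^2$, with the weights evaluated at step $k$, and let $T_k\defn\sum_iT_k^{(i)}$.

\paragraph{Step 1: The Jacobian of one step.}
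Define linear maps $A,G:\bR^{L\times d}\to\bR^{L\times V}$ by
\[
(A\xi)_{ij}\defn\sqrt{w_j^{(i)}}\,\langle e_j-\mu^{(i)},\xi^{(i)}\rangle,\qquad(G\xi)_{ij}\defn\sqrt{w_j^{(i)}}\,\langle\nabla_xg_j^{(i)},\xi\rangle.
\]
Differentiating \eqref{eq:predictor} gives
\begin{align}\label{eq:jacobian}
\nabla_x\mu=A^\top\Bigl(\frac t{(1-t)^2}A+G\Bigr).
\end{align}
In operator norm, $\|A\|\le B$, and $\|G\|\le K$ by \eqref{eq:lip}. At step $k$ we have $\|A\|_\F^2=T_k\le LB^2$. By the Cauchy--Schwarz inequality,
\[
\tr(A^\top G)=\sum_{i,j}w_j^{(i)}\langle e_j-\mu^{(i)},\nabla_{x^{(i)}}g_j^{(i)}\rangle\ge-LKB.
\]
The map $y_k\mapsto y_{k+1}$ has Jacobian $I+X$, where $X=h_kA^\top(\lambda_kA+G/(1+\lambda_k))$. At every state,
\[
\|X\|\le h_kB(\lambda_kB+K)\le\delta Q\le\tfrac12,\qquad\|X\|_\F^2\le h_k^2LB^2(\lambda_kB+K)^2.
\]
In particular, this map is injective. Since $|\tr X^p|\le\|X\|_\F^2\|X\|^{p-2}$ for $p\ge2$, the power series of the logarithm gives $\log\det(I+X)\ge\tr X-\|X\|_\F^2$. Using $B^2(\frac12+(\lambda_kB+K)^2)\le Q^2(1+\lambda_k)^2$, we obtain
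\[
\Bigl(h_k\lambda_k+\frac{h_k^2}2\Bigr)T_k\le\log\det(I+X)+LKB\frac{h_k}{1+\lambda_k}+LQ^2h_k^2(1+\lambda_k)^2.
\]
Let $J(z)>0$ be the Jacobian determinant of the injective map $z\mapsto y_n$. Summing over $k$ and applying \eqref{eq:sums} gives
\begin{align}\label{eq:logJ}
\sum_{k<n}\Bigl(h_k\lambda_k+\frac{h_k^2}2\Bigr)T_k\le\log J(z)+2LKB\log(1+\lambda_n)+\frac{L\delta Q^2}2(1+\lambda_n)^2.
\end{align}

\paragraph{Step 2: The distance to the vocabulary.}
Fix a position and suppress its index. Let $g_k$ be its logit vector at step $k$, and set
\[
\phi_{k,j}\defn\tfrac12\|y_k-\lambda_ke_j\|^2,\qquad\Psi_k\defn-\log\sum_je^{g_{k,j}-\phi_{k,j}},\qquad W\defn\sum_{k<n}\|g_{k+1}-g_k\|_\infty.
\]
The weights at step $k$ are $w_j=e^{g_{k,j}-\phi_{k,j}+\Psi_k}$. From $y_{k+1}-\lambda_{k+1}e_j=y_k-\lambda_ke_j+h_k(\mu_k-e_j)$ we get
\[
\sum_jw_j(\phi_{k+1,j}-\phi_{k,j})=\Bigl(h_k\lambda_k+\frac{h_k^2}2\Bigr)T_k^{(i)}.
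\]
As in \citet{li2026}, Jensen's inequality then gives
\[
\Psi_{k+1}-\Psi_k=-\log\sum_jw_je^{(g_{k+1,j}-g_{k,j})-(\phi_{k+1,j}-\phi_{k,j})}\le\Bigl(h_k\lambda_k+\frac{h_k^2}2\Bigr)T_k^{(i)}+\|g_{k+1}-g_k\|_\infty.
\]
Moreover, $\Psi_0=\frac12\|z^{(i)}\|^2-\log\sum_je^{g_{0,j}}$ and $\Psi_n\ge\min_j\phi_{n,j}-\log\sum_je^{g_{0,j}}-W$. Summing over steps and positions, we find
\begin{align}\label{eq:potential}
\sum_i\min_j\phi_{n,j}^{(i)}\le\frac12\|z\|_\F^2+\sum_{k<n}\Bigl(h_k\lambda_k+\frac{h_k^2}2\Bigr)T_k+2\sum_iW^{(i)}.
\end{align}

To bound the last sum, note that $\|\mu_k-\wh x_k\|_\F\le(1-t_k)\|z\|_\F+2B\sqrt L$. By \eqref{eq:dynamics},
\[
\sum_{k<n}\|\wh x_{k+1}-\wh x_k\|_\F\le\|z\|_\F+2B\sqrt L\log(1+\lambda_n).
\]
The Cauchy--Schwarz inequality and \eqref{eq:lip} therefore yield
\begin{align}\label{eq:variation}
\sum_iW^{(i)}\le K\sqrt L\,\|z\|_\F+KL\bigl(1+2B\log(1+\lambda_n)\bigr).
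\end{align}

\paragraph{Step 3: Combining the bounds.}
Let $\varphi$ denote the standard Gaussian density in the relevant dimension, and put
\[
P(y)\defn\prod_i\max_j\varphi(y^{(i)}-\lambda_ne_j),\qquad s\defn\frac{\sqrt m\,\Delta\lambda_n}2.
\]
By Gaussian concentration, $\|z\|_\F\le\sqrt{Ld}+s$ except with probability $e^{-s^2/2}$. For such $z$, we combine \eqref{eq:logJ}--\eqref{eq:variation} with $2K\sqrt L\,s\le\veps s^2/2+2K^2L/\veps$ to get
\[
\varphi(z)\le\exp\Bigl(L(\Gamma_n-\overline M-3\kappa)+\frac{\veps s^2}2\Bigr)P(y_n)\,J(z).
\]
Let $\mathcal B$ be the set of states $y$ with at least $m$ uncommitted positions at step $n$. Since $z\mapsto y_n$ is injective, a change of variables gives
\begin{align}\label{eq:change}
\bP\{U_n\ge m\}\le e^{-s^2/2}+\exp\Bigl(L(\Gamma_n-\overline M-3\kappa)+\frac{\veps s^2}2\Bigr)\int_{\mathcal B}P(y)\,\diff y.
\end{align}

If a position is uncommitted and $j$ is a nearest token, then $\lambda_n(a_j-a_l)<\overline M+\kappa$ for some $l\ne j$. Under $\mathcal N(\lambda_ne_j,I)$, the variable $a_j-a_l$ has law $\mathcal N(\lambda_nD^2/2,D^2)$, where $D=\|e_j-e_l\|\ge\Delta$. Markov's inequality applied to $e^{-\lambda_n(a_j-a_l)/2}$ bounds the probability of this event by $e^{(\overline M+\kappa)/2-\Delta^2\lambda_n^2/8}$. Each factor of $P$ thus has integral at most $V^2$ times this quantity over the uncommitted set, and at most $V$ over $\bR^d$. A union bound over the sets of $m$ positions gives
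\[
\int_{\mathcal B}P(y)\,\diff y\le\bigl(2V^2e^{(\overline M+\kappa)/2}\bigr)^Le^{-s^2/2}\le e^{L(\overline M+3\kappa)-s^2/2}.
\]
Substituting this into \eqref{eq:change} proves \eqref{eq:tail}. \qed

\subsection{Proof of Corollary~\ref{cor:steps}}\label{app:cor}

The value of $C$ may change from line to line. Apply Theorem~\ref{thm:finite} with $m=1$ and $\veps=1/2$. Since $L\delta_0Q^2(1+\lambda)^2/2\le\Delta^2(1+\lambda^2)/64$, we get
\[
\bP\{U_k\ge1\}\le Ce^{-\Delta^2\lambda_k^2/32},\qquad1\le k\le n.
\]
Let $\nu$ be the first $k\in[n]$ with $U_k=0$, and put $\nu=\infty$ if there is none. Suppose that $\nu\le n$ and $\lambda_\nu>s+1$ for some $s>0$. Because $h_k\le1$, the first index $k$ with $\lambda_k\ge s$ precedes $\nu$, so $U_k\ge1$. This event has probability at most $Ce^{-\Delta^2s^2/32}$. Hence $\bE[\lambda_\nu^2;\nu\le n]\le C$.

On $\{\nu\le n\}$ we apply \eqref{eq:commit-error} with $\lambda_*=\lambda_\nu$ and $\rho=(\overline M+\kappa)/\lambda_\nu$. The event $\{\nu=\infty\}$ has probability at most $Ce^{-\Delta^2\lambda_n^2/32}$, and on it the error is at most $(1-t_N)\|z\|_\F+2B$. This proves \eqref{eq:mse}.

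In (a), the grid is regular and we take $n=N$. In (b), we may assume that $N$ is large and take the largest $n$ with $(1+\lambda_n)^3\le\delta_0(N+1)$. Regularity gives $1+\lambda_n\ge(\delta_0N)^{1/3}/2$, so the second term in \eqref{eq:mse} is $O(N^{-2})$. In (c), put $\ell_k\defn1+\lambda_k$. For $k<n$ we have $\ell_{k+1}^2=\ell_k^2+\delta_0\le2\ell_k^2$, and hence
\[
\frac{t_{k+1}-t_k}{(1-t_{k+1})^3}=\frac{\delta_0\,\ell_{k+1}^2}{\ell_k(\ell_k+\ell_{k+1})}\le\delta_0.
\]
The grid is regular, with $\ell_n^2\ge n\delta_0$ and $1-t_N\le2^{-n}$. Both terms in \eqref{eq:mse} are therefore exponentially small in $N$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $\psi\defn\log\Phi$. We use standard properties of the Mills ratio: $\psi'(s)>\max\{0,-s\}$ and $-1<\psi''(s)<0$ for all $s$, while $\psi'(s)\sim-s$ and $\psi''(s)\to-1$ as $s\to-\infty$. Define
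\[
\ell(y,\lambda)\defn\log\frac{f(+\mid x,t)}{f(-\mid x,t)}=\psi(-\lambda-y)-\psi(-\lambda+y),\qquad m_\pm\defn\psi'(-\lambda\mp y).
\]
Then
\[
\frac{w_+}{w_-}=\frac{\Phi(-\lambda-y)\,\varphi(y-\lambda)}{\Phi(-\lambda+y)\,\varphi(y+\lambda)}=\frac{m_-}{m_+},\qquad\text{so}\qquad\mu=\frac{m_--m_+}{m_-+m_+}.
\]
Since $\partial_y\ell=-(m_++m_-)$ and $\partial_\lambda\ell=m_--m_+$, we have $\mu\,\partial_y\ell+\partial_\lambda\ell=0$. Thus $\ell$, and with it $f$, is constant along the flow.

For one Euler step, consider the function $h\mapsto\ell(y_k+h\mu_k,\lambda_k+h)$. Its derivative vanishes at $h=0$. Its second derivative has the form $(1+\mu_k)^2\psi''(\cdot)-(1-\mu_k)^2\psi''(\cdot)$ and so lies in $[-4,4]$. On the stated grids, it follows that
\[
|\ell(y_{k+1},\lambda_{k+1})-\ell(y_k,\lambda_k)|\le2h_k^2\le\frac{2(t_{k+1}-t_k)^2}{(1-t_{k+1})^4}\le2(t_{k+1}-t_k).
\]
Both log-weights are $1$-Lipschitz functions of $\ell$, which proves \eqref{eq:old-lip} with $\widetilde L=2$.

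Next, $\ell(0,\lambda)=0$ and $-\partial_y\ell\ge2\lambda$. Along the flow and along the iterates, we therefore have
\[
|y|\le\frac{|\ell(y,\lambda)|}{2\lambda}\le\frac{|\ell(z,0)|+2}{2\lambda}\longrightarrow0,
\]
and so $x=(1-t)y\to0$. Finally, along the flow $m_\pm\sim\lambda$ and $\partial_ym_\pm\to\pm1$. Hence
\[
\dv\mu=(1+\lambda)\,\frac{2\,(m_+\partial_ym_--m_-\partial_ym_+)}{(m_++m_-)^2}\longrightarrow-1.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Choose a smooth odd function $\chi$ with $\chi(u)=u$ on $[-1,1]$, $0\le\chi'\le1$ and $|\chi|\le2$. Let $\beta\defn\min\{\veps/8,1\}$, and define
\[
s_t\defn\beta(1-t)^{1+b},\qquad\bar x\defn s_t\,\chi(x/s_t),\qquad g_\pm(x,t)\defn\mp\Bigl(\frac t{(1-t)^2}+b\Bigr)\bar x.
\]
Then $M\le|g_+-g_-|\le8\beta(1-t)^{b-1}\le\veps(1-t)^{b-1}$. The predictor is
\[
\mu(x,t)=\tanh\Bigl(\frac{t\,(x-\bar x)}{(1-t)^2}-b\bar x\Bigr).
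\]
The argument of $\tanh$ has $x$-derivative at least $-b$, so $\dv\mu\ge-b$.

Let $0<z\le\beta/2$. Since $x\equiv0$ is a solution, $x_t$ stays positive. As long as $x_t\le s_t$, we have $\mu=-\tanh(bx_t)$. The inequality $\tanh u\ge u-u^3/3$ for $u\ge0$ then gives
\[
\frac{\diff}{\diff t}\log\frac{x_t}{s_t}=\frac{b-\tanh(bx_t)/x_t}{1-t}\le\frac{x_t^2}{3(1-t)}\le\frac13.
\]
Therefore $x_t/s_t\le e^{1/3}/2<1$ for all $t<1$, and $x_t\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:sc}}\label{app:sc}

Each predictor $c^D$ has the form \eqref{eq:predictor}, with logits $g(x,t,c^{D-1}(x,t))$. These are bounded on bounded sets of states, uniformly in $t$. It thus suffices to check the gradient bound in \eqref{eq:sufficient}. By \eqref{eq:jacobian} and the same computation in the variable $c$, the map $\mu(x,t,c)$ is $\beta_t$-Lipschitz in $x$ and $q$-Lipschitz in $c$, where
\[
\beta_t\defn\frac{B^2t}{(1-t)^2}+BK,\qquad q\defn BK_c.
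\]

\paragraph{Part (a).}
The logits $g(x,t,c^0(x,t))$ are $(K+K_c\beta_t)$-Lipschitz in $x$. Since $K_cB^2<\Delta/2$, condition \eqref{eq:sufficient} holds near $t=1$.

\paragraph{Part (b).}
The hypothesis says that $q<1$ and $K_cB^2/(1-q)<\Delta/2$. By induction, every $c^D$ is $\beta_t/(1-q)$-Lipschitz in $x$, and \eqref{eq:sufficient} follows as before. The same bound holds for the unique fixed point $c^\infty(x,t)=\mu(x,t,c^\infty(x,t))$. By the contraction principle and the implicit function theorem, $c^\infty$ and $\nabla_xc^\infty$ are continuous. Hence Theorem~\ref{thm:main}(a) applies to the flow driven by $c^\infty$.

For the reuse sampler, fix $z$ and $T<1$, and let $\veps_k\defn\|\mu_k-c^\infty(\wh x_k,t_k)\|_\F$. For $t_k\le T$,
\[
\veps_k\le q\,\veps_{k-1}+q\,\|c^\infty(\wh x_{k-1},t_{k-1})-c^\infty(\wh x_k,t_k)\|_\F=q\,\veps_{k-1}+o(1),
\]
uniformly in $k$ as the mesh tends to zero. Thus $\veps_k\le2B\sqrt L\,q^k+o(1)$, and $\sum_{t_k\le T}h_k\veps_k\to0$. By Gr\"onwall's inequality, the iterates converge uniformly on $[0,T]$ to the flow driven by $c^\infty$. Step~4 of Appendix~\ref{app:main} uses only this convergence and \eqref{eq:weight}, which here holds with bounded $M$. It therefore applies without change.

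\paragraph{Part (c).}
Put $\eta\defn\lambda y$. Then $c^0=\tanh\eta$, and the two-pass flow satisfies
\[
\frac{\diff\eta}{\diff\lambda}=\frac\eta\lambda+\lambda\tanh\bigl(\eta-K_c\tanh\eta\bigr).
\]
As $K_c>1$, there is an $\eta_0>0$ with $K_c\tanh\eta_0>\eta_0$. For $\lambda$ beyond some $\Lambda$, the right-hand side is negative at $\eta_0$ and positive at $-\eta_0$, so the interval $[-\eta_0,\eta_0]$ is forward invariant. The trajectory from $z=0$ is identically zero. By continuity, all $z$ in an interval around $0$ satisfy $|\eta(\Lambda)|\le\eta_0$. For these $z$ we have $|x_t|\le(1-t)\eta_0/\lambda\to0$. \qed

\end{document}
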